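# Norm convergence rates of total variation regularization for piecewise constant solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper derives error estimates in norm for total variation regularization of linear inverse problems whose solution is piecewise constant, with smooth disjoint edges in the interior of the domain. The operator may be arbitrarily ill-posed. We require only a form of injectivity, namely that the range of its adjoint contains a dense subspace of $C^1$. We show that the source condition of Burger and Osher, with a subgradient of class $C^{1,1}$, implies the rate $o(\delta^{1/4})$ in $L^1$ and $\mathcal O(\delta^{1/2})$ in the dual of $C^1$, where $\delta$ is the noise level. No non-degeneracy is assumed, and both exponents are optimal in this class of operators. For analytic edges we dispense with the source condition and obtain Hölder rates for exponentially ill-posed deconvolution and for tomography with an arbitrarily small angular range. Conversely, for infinitely smoothing operators in dimension at most seven, a solution with finitely many values is approximated at a Hölder rate in the regularization parameter only if its level sets are smooth.

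## 1. Introduction

Total variation regularization (cf [16]) is the standard convex method for reconstructing piecewise constant objects from indirect data. Its basic error estimate is due to Burger and Osher [3]: under a source condition, the Bregman distance between the regularized and the exact solution is of the order of the noise level $\delta$. For a quadratic penalty this is the classical rate $\sqrt\delta$ in norm, valid for every operator. For the total variation, the Bregman distance can vanish on an infinite-dimensional cone, and by itself it controls no norm.

It was suggested in [3] that the fitting term must account for the errors which the Bregman distance misses. For the $\ell^1$ penalty this is a theorem: sparsity, the source condition and injectivity give a linear rate in norm (cf [9, 10]). Our first aim is the corresponding theorem for the total variation. The difficulty is that an edge, unlike a sparse vector, has infinitely many degrees of freedom, on which an injective operator can be arbitrarily unstable.

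The closest earlier results are the following. Under the source condition, level sets converge in the Hausdorff distance (cf [5, 13]), with rates in special denoising problems [5]. De Castro, Duval and Petit [7] proved stability of the number and shape of edges in the plane under a *non-degenerate* source condition, which involves strict stability of the edges for a prescribed curvature problem. Related assumptions are used in [6]. Holler and Wirth [12] obtained an $L^1$ rate, $\sqrt\delta$ in our notation, for the anisotropic total variation, axis-parallel edges and Fourier data. Interpolation between the residual and the $BV$ bound gives a rate for finitely smoothing operators, but its exponent tends to zero as the order of smoothing grows.

Our framework is as follows. Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain, let $J(u)=|Du|(\Omega)$, and let $K$ be a bounded linear operator from $BV(\Omega)$ to a Hilbert space $\mathcal H$. We identify a function $\eta$ with the functional $\langle\eta,u\rangle=\int_\Omega\eta u\,dx$. The exact solution is $\tilde u$, the exact data are $f=K\tilde u$, and the noisy data satisfy $\|g-f\|_{\mathcal H}\le\delta\le1$. We treat the three models of [3],

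$$\frac\lambda2\|Ku-g\|_{\mathcal H}^2+J(u)\to\min, \tag{1.1}$$

$$J(u)\to\min\quad\text{subject to }\|Ku-g\|_{\mathcal H}\le\delta, \tag{1.2}$$

$$\lambda\|Ku-g\|_{\mathcal H}+J(u)\to\min, \tag{1.3}$$

and use two conditions:

**(K)** $\mathcal R(K^*)\cap C^1(\overline\Omega)$ is dense in $C^1(\overline\Omega)$;

**(S)** there is $\tilde w\in\mathcal H$ such that $p:=K^*\tilde w\in\partial J(\tilde u)\cap C^{1,1}(\overline\Omega)$.

If $K$ is smoothing, in the sense that $\mathcal R(K^*)\subset C^{1,1}(\overline\Omega)$, then (S) is exactly the source condition of [3]. By the Hahn–Banach theorem, (K) then says that the extension of $K$ to $C^1(\overline\Omega)^*$ is injective. It places no bound on the degree of ill-posedness.

Section 2 introduces the piecewise constant solutions we consider. In section 3 we prove that (K) and (S) give the rate $o(\delta^{1/4})$ in $L^1$ for these solutions, and that this is sharp. In section 4 we replace (S) by analyticity of the edges and prove the converse result. Section 5 contains the applications to tomography and deconvolution. Throughout, constants may depend on $\Omega$, $K$, $\tilde u$, $\tilde w$ and the parameter choice rule. We do not claim uniformity in $\tilde u$.

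## 2. Basic notions and conditions

For standard facts on $BV$ we refer to [1]. We write $\nu_u=-Du/|Du|$, so that $\langle\operatorname{div}Y,u\rangle=\int Y\cdot\nu_u\,|Du|$ for $Y\in C^1_c(\Omega)^N$. We also set

$$\|u\|_*=\sup\{\langle\eta,u\rangle\mid\|\eta\|_{C^1(\overline\Omega)}\le1\}.$$

### 2.1. Cartoons and the source condition

**Definition 1.** *A function $\tilde u$ is called a cartoon if there is a nonempty compact embedded $C^\infty$ hypersurface $\Sigma\subset\Omega$ without boundary, not necessarily connected, such that $\tilde u$ is locally constant on $\Omega\setminus\Sigma$ and has a jump of height $[\tilde u]>0$ across each component of $\Sigma$. The finitely many components of $\Omega\setminus\Sigma$ are called cells.*

For a cartoon let $d=\operatorname{dist}(\cdot,\Sigma)$. Fix $r_0\le\frac12$ such that $T=\{d<4r_0\}\Subset\Omega$ is a tubular neighbourhood of $\Sigma$. On $T$ let $\pi$ be the projection onto $\Sigma$, and let $\varrho$ be the signed distance, oriented so that $n:=\nabla\varrho$ equals $\nu_{\tilde u}$ on $\Sigma$. The mean curvature of $\Sigma$ is $\kappa=\Delta\varrho|_\Sigma$. Fix $\chi\in C_c^\infty(-2r_0,2r_0)$ with $0\le\chi\le1$ and $\chi=1$ on $[-r_0,r_0]$.

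Under (S), the homogeneity of $J$ gives $\langle p,\tilde u\rangle=J(\tilde u)$ and $|\langle p,u\rangle|\le J(u)$. The Bregman distance from $u$ to $\tilde u$ is therefore

$$\mathcal D(u)=J(u)-\langle p,u\rangle,\qquad 0\le\mathcal D(u)\le2J(u).$$

We use the estimates of [3] in the following form. As usual, $\lambda\sim\delta^{-1}$ means that $\lambda\delta$ stays between two positive constants.

**Proposition 1** (cf [3])**.** *Let (S) hold. Let $u$ minimize (1.1) with $\lambda\sim\delta^{-1}$, or (1.2), or (1.3) with fixed $\lambda>\|\tilde w\|_{\mathcal H}$. Then $J(u)\le C$ and $\mathcal D(u)+\|Ku-f\|_{\mathcal H}\le C\delta$.*

**Proof.** With $t=\|Ku-g\|_{\mathcal H}$ we have

$$0\le\mathcal D(u)\le J(u)-J(\tilde u)+\|\tilde w\|_{\mathcal H}(t+\delta).$$

In the three cases, $J(u)-J(\tilde u)$ is at most $\frac\lambda2(\delta^2-t^2)$, $0$ and $\lambda(\delta-t)$, respectively. In the second case $t\le\delta$. Hence $t\le C\delta$ in all cases, and the assertions follow. □

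The density in (K) will enter through a standard fact.

**Lemma 1.** *Let $Z$ be a dense subspace of a normed space $\mathcal X$, and let $\mathcal X_0$ be a closed subspace of finite codimension. Then $\mathcal X=\mathcal X_0\oplus Z_0$ with a finite-dimensional $Z_0\subset Z$ and bounded projections. Each $x\in\mathcal X$ can be written as $z+r$ with $z\in Z$, $r\in\mathcal X_0$ and $\|r\|$ arbitrarily small.*

**Proof.** The image of $Z$ in $\mathcal X/\mathcal X_0$ is dense, hence is the whole quotient. This gives $Z_0$. For the second assertion, take $z'\in Z$ close to $x$ and let $r$ be the $\mathcal X_0$-component of $x-z'$. □

### 2.2. A strict Bregman distance

For a cartoon, define $\xi=\chi(\varrho)(1-\varrho^2)n$, extended by zero, and

$$\mathcal E(u)=J(u)-\langle\operatorname{div}\xi,u\rangle=\int_\Omega(1-\xi\cdot\nu_u)\,|Du|.$$

This is the Bregman distance for $\operatorname{div}\xi\in\partial J(\tilde u)$, a subgradient which in general does not lie in $\mathcal R(K^*)$. A similar field is used for the disc in [3, section 5], and such functionals serve as relative entropies for moving interfaces (cf [8]). For every unit vector $\nu$,

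$$d^2\le C(1-\xi\cdot\nu)\ \text{ in }\Omega,\qquad|\nu-n|^2\le4(1-\xi\cdot\nu)\ \text{ in }T. \tag{2.1}$$

Thus $\mathcal E$ measures the error in both the position and the direction of edges.

**Lemma 2.** *Let $\tilde u$ be a cartoon and $u\in BV(\Omega)$.*

*(a) If $|r|\le Md$ in $\Omega$ and $r$ has integral zero on each cell, then $|\langle r,u\rangle|\le CM\mathcal E(u)$.*

*(b) If (K) holds, then*

$$\|u-\tilde u\|_{L^1}\le C\Big(\sqrt{\mathcal E(u)J(u)}+\|Ku-f\|_{\mathcal H}\Big). \tag{2.2}$$

**Proof.** On each cell $A$, let $\Pi u$ be the mean of $u$ over the connected Lipschitz domain $A\cap\{d>r_0\}$. We use the weighted Poincaré inequalities (cf [2])

$$\int_\Omega d^k|u-\Pi u|\,dx\le C\int_\Omega d^{k+1}|Du|,\qquad k=0,1. \tag{2.3}$$

On $\{d>r_0\}$ they follow from the usual Poincaré inequality. For the rest of $\Omega$, let $v(t)$ be the restriction of $u-\Pi u$ to a normal ray issuing from $\Sigma$. For $t<r_0$ we have $|v(t)|\le r_0^{-1}\int_{r_0}^{2r_0}|v|+\int_t^{2r_0}|v'|$. Multiplying by $t^k$ and integrating over $t$ and $\Sigma$ gives (2.3) when $u$ is smooth in each cell. The general case follows by strict approximation in each cell.

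Since $\langle r,u\rangle=\langle r,u-\Pi u\rangle$, part (a) follows from (2.3) with $k=1$ and (2.1).

With $k=0$, the Cauchy–Schwarz inequality gives $\|u-\Pi u\|_{L^1}\le C\sqrt{\mathcal E(u)J(u)}$. By lemma 1, for each cell $A$ there is $z_A=K^*w_A\in C^1(\overline\Omega)$ with integral one on $A$ and zero on the other cells. The value of $\Pi u-\tilde u$ on $A$ equals

$$\langle z_A,\Pi u-u\rangle+\langle w_A,Ku-f\rangle_{\mathcal H},$$

which proves (b). □

## 3. Convergence rates under the source condition

Our main estimate bounds the strict Bregman distance $\mathcal E$ by the possibly degenerate one, $\mathcal D$, and the residual. The idea is that $\mathcal D$ is nonnegative, so it controls its own first variation under deformations of $\Omega$. This first variation is governed by an elliptic operator on $\Sigma$. Only a finite-dimensional kernel escapes it, and there injectivity suffices.

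**Theorem 1** (stability)**.** *Let $\tilde u$ be a cartoon and let (K) and (S) hold. Then for each $\epsilon>0$ there is $C_\epsilon$ such that, for all $u\in BV(\Omega)$,*

$$\mathcal E(u)\le2\mathcal D(u)+\epsilon\sqrt{\mathcal D(u)J(u)}+C_\epsilon\|Ku-f\|_{\mathcal H}. \tag{3.1}$$

*Moreover,*

$$\|u-\tilde u\|_*\le C\Big(\sqrt{\mathcal D(u)J(u)}+\|Ku-f\|_{\mathcal H}\Big). \tag{3.2}$$

**Proof.** *Step 1: the first variation.* For $X\in C_c^1(\Omega)^N$ set

$$B_X(u)=\int_\Omega\big(\operatorname{div}X-\nu_u\cdot DX\,\nu_u-p\,X\cdot\nu_u\big)\,|Du|.$$

We claim that

$$|B_X(u)|\le C\|X\|_{C^1}\sqrt{\mathcal D(u)J(u)}. \tag{3.3}$$

We may assume $\|X\|_{C^1}=1$ and $J(u)>0$. Adding a constant to $u$ changes neither side, so we may also assume $\|u\|_{L^1}\le CJ(u)$. For $|t|\le c$ the map $\Phi_t=\mathrm{id}+tX$ is a diffeomorphism of $\Omega$, and $u_t=u\circ\Phi_t^{-1}$ satisfies

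$$\mathcal D(u_t)=\int_\Omega|\operatorname{cof}(D\Phi_t)\nu_u|\,|Du|-\int_\Omega u\,(p\circ\Phi_t)\det D\Phi_t\,dx.$$

The derivative of the last integral at $t=0$ is $\langle\operatorname{div}(pX),u\rangle$. Since $p\in C^{1,1}$, Taylor expansion yields

$$0\le\mathcal D(u_t)\le\mathcal D(u)+tB_X(u)+Ct^2J(u).$$

Taking $t=\pm c\sqrt{\mathcal D(u)/(2J(u))}$, or letting $t\to0$ if $\mathcal D(u)=0$, proves (3.3).

*Step 2: linearization at the edge.* For $\zeta\in C^2(\Sigma)$ define

$$a=\chi(\varrho)\,\zeta\circ\pi,\qquad X=an,\qquad Y=\big(\partial_na+a(\Delta\varrho-p)\big)n-\nabla a.$$

Both fields belong to $C_c^1(T)^N$. We have $DX=n\otimes\nabla a+aD^2\varrho$ and $D^2\varrho\,n=0$. Hence, for every unit vector $\nu$,

$$\begin{aligned}&\operatorname{div}X-\nu\cdot DX\,\nu-pX\cdot\nu-Y\cdot\nu\\&\qquad=(1-n\cdot\nu)(\partial_na+a\Delta\varrho+\nu\cdot\nabla a)-a\,(\nu-n)\cdot D^2\varrho\,(\nu-n).\end{aligned}$$

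Because $1-n\cdot\nu=\frac12|\nu-n|^2$, the right-hand side is bounded in modulus by $C\|\zeta\|_{C^1}|\nu-n|^2$. We set $\nu=\nu_u$ and integrate against $|Du|$. By (2.1) and (3.3),

$$|\langle\operatorname{div}Y,u\rangle|\le C\|\zeta\|_{C^1}\Big(\mathcal E(u)+\sqrt{\mathcal D(u)J(u)}\Big). \tag{3.4}$$

For $u=\tilde u$ this says that $\int_\Sigma[\tilde u]\,\zeta(\kappa-p)\,dS=0$ for all $\zeta$. Thus $p=\kappa$ on $\Sigma$. It follows that $Y\cdot n=0$ on $\Sigma$, so $\operatorname{div}Y$ has integral zero on each cell.

On $\{d<r_0\}$ we have $\partial_na=0$, and therefore

$$\operatorname{div}Y=-\Delta a+a\big(\partial_n(\Delta\varrho-p)+(\Delta\varrho-p)\Delta\varrho\big).$$

At the point $y+tn(y)$, $y\in\Sigma$, this expression has the form $(L_t\zeta)(y)$. Here $L_t$ is a second-order operator on $\Sigma$ whose coefficients are Lipschitz in $t$, again because $p\in C^{1,1}$. For $t=0$ it is the Jacobi operator

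$$L=-\Delta_\Sigma+\partial_n(\Delta\varrho-p).$$

Consequently

$$|\operatorname{div}Y-(L\zeta)\circ\pi|\le C\|\zeta\|_{C^2}\,d\ \text{ on }\{d<r_0\},\qquad\|\operatorname{div}Y\|_\infty\le C\|\zeta\|_{C^2}. \tag{3.5}$$

*Step 3: a subspace of finite codimension.* The operator $L$ is elliptic and self-adjoint on the compact manifold $\Sigma$, with a Lipschitz potential. In particular $\ker L$ is finite-dimensional. Let $\mathcal X_0$ consist of all $r\in C^1(\overline\Omega)$ that have integral zero on each cell and whose restriction to $\Sigma$ is $L^2$-orthogonal to $\ker L$. This subspace is closed and has finite codimension.

For $r\in\mathcal X_0$, the Fredholm alternative and the Schauder estimates give a solution of $L\zeta=r|_\Sigma$ with $\|\zeta\|_{C^2}\le C\|r\|_{C^1}$. Let $Y$ be the corresponding field. By (3.5),

$$|r-\operatorname{div}Y|\le C\|r\|_{C^1}\,d\quad\text{in }\Omega,$$

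and $r-\operatorname{div}Y$ has integral zero on each cell. Lemma 2(a) and (3.4) now imply

$$|\langle r,u-\tilde u\rangle|=|\langle r,u\rangle|\le C_0\|r\|_{C^1}\Big(\mathcal E(u)+\sqrt{\mathcal D(u)J(u)}\Big)\qquad\forall\,r\in\mathcal X_0. \tag{3.6}$$

*Step 4: absorption.* We may assume $\epsilon\le1$. By (K) and lemma 1,

$$p-\operatorname{div}\xi=K^*w+r$$

with $w\in\mathcal H$, $r\in\mathcal X_0$ and $C_0\|r\|_{C^1}\le\epsilon/2$. Since $\mathcal E(\tilde u)=\mathcal D(\tilde u)=0$, we obtain

$$\begin{aligned}\mathcal E(u)&=\mathcal D(u)+\langle p-\operatorname{div}\xi,u-\tilde u\rangle\\&\le\mathcal D(u)+\|w\|_{\mathcal H}\|Ku-f\|_{\mathcal H}+\tfrac12\mathcal E(u)+\tfrac\epsilon2\sqrt{\mathcal D(u)J(u)}.\end{aligned}$$

This is (3.1).

By lemma 1, every $\eta\in C^1(\overline\Omega)$ equals $K^*w+r$ with $r\in\mathcal X_0$ and $\|w\|_{\mathcal H}+\|r\|_{C^1}\le C\|\eta\|_{C^1}$. Thus (3.2) follows from (3.6), (3.1) and $\mathcal D\le\sqrt{2\mathcal DJ}$. □

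**Theorem 2** (noisy data)**.** *Let $\tilde u$ be a cartoon and let (K) and (S) hold. Let $u$ minimize (1.1) with $\lambda\sim\delta^{-1}$, or (1.2), or (1.3) with fixed $\lambda>\|\tilde w\|_{\mathcal H}$. Then, as $\delta\to0$, uniformly over the admissible data and the minimizers,*

$$\|u-\tilde u\|_{L^1}=o(\delta^{1/4}),\qquad\|u-\tilde u\|_*=\mathcal O(\delta^{1/2}),\qquad\mathcal E(u)=o(\delta^{1/2}).$$

**Proof.** Proposition 1 and (3.1) give $\mathcal E(u)\le C\epsilon\sqrt\delta+C'_\epsilon\delta$ for every $\epsilon>0$. This is the third assertion. The first follows from it by (2.2), and the second follows from (3.2). □

By (2.1), the variation of $u$ at distance greater than $r$ from $\Sigma$ is at most $C\mathcal E(u)/r^2$. The variation thus concentrates near the edge at a quantified rate, as was shown in [3] for denoising a disc.

### 3.1. Sharpness

Some structural assumption on $\tilde u$ is necessary. Let $\tilde u$ be smooth, radial and nonincreasing, with gradient supported in an annulus in $\Omega$ and nonzero in its interior. Let $p=\operatorname{div}z$, where $z\in C_c^\infty(\Omega)^N$, $|z|\le1$ and $z=x/|x|$ on the annulus. For a small smooth cut-off function $\phi$ supported inside the annulus, the functions

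$$u_m=\tilde u+m^{-1}\phi(|x|)\sin(m|x|)$$

satisfy $\mathcal D(u_m)=0$ and $\|u_m-\tilde u\|_{L^1}\sim m^{-1}$. If $p\in\mathcal R(K^*)\subset C^\infty(\overline\Omega)$, then (S) holds, while $\|Ku_m-f\|_{\mathcal H}$ decays faster than every power of $m$. So no Hölder estimate in terms of $\mathcal D$ and the residual is possible.

We next show that the exponents in theorem 2 cannot be improved for any cartoon. The worst perturbation splits the edge into two edges of half the height, and conceals the splitting from the data by a much smaller displacement.

**Theorem 3** (optimality)**.** *Let $\tilde u$ be a cartoon, and let $\omega$ be a positive function with $\omega(\delta)\to0$ as $\delta\to0$. There is an operator $K$ with $\mathcal R(K^*)\subset C^\infty(\overline\Omega)$, satisfying (K) and (S), with the following property. For a sequence $\delta_m\to0$ and data with $\|g_m-f\|_{\mathcal H}\le\delta_m$, problem (1.1) with $\lambda=2/\delta_m$ has minimizers $u_m$ such that*

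$$\|u_m-\tilde u\|_{L^1}\ge\omega(\delta_m)\,\delta_m^{1/4},\qquad\|u_m-\tilde u\|_*\ge\omega(\delta_m)\,\delta_m^{1/2}. \tag{3.7}$$

**Proof.** Fix $\psi\in C^\infty(\Sigma)$ for the moment; the following constants depend on it. For small $s$, let $\varrho_s$ be the signed distance to $\{y+s^2\psi(y)n(y)\mid y\in\Sigma\}$. On $\{d<3r_0\}$ it is a smooth function of $(x,s^2)$, and

$$\varrho_s=\varrho-s^2\,\psi\circ\pi+\mathcal O(s^4).$$

Let $v_s$ be obtained from $\tilde u$ by replacing each jump by two jumps of half the height, located on $\{\varrho_s=\pm s\}$. The field

$$z_s=\chi(\varrho_s)\big(1-(\varrho_s^2-s^2)^2\big)\nabla\varrho_s$$

satisfies $|z_s|\le1$ and equals $\nu_{v_s}$ on these surfaces. Hence $p_s:=\operatorname{div}z_s\in\partial J(v_s)$, and in particular $p_0\in\partial J(\tilde u)$. Furthermore,

$$\|p_s-p_0\|_{C^k}=\mathcal O(s^2)\ \text{ for all }k,\qquad(p_s-p_0)|_\Sigma=-s^2\Delta_\Sigma\psi+\mathcal O(s^4). \tag{3.8}$$

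The two surfaces are normal graphs over $\Sigma$ of heights $h(\cdot,\pm s)$, where $h$ is smooth and $h(\cdot,s)=s+s^2\psi+\mathcal O(s^4)$. When we integrate in normal coordinates, the odd powers of $s$ cancel, and we obtain

$$\langle\eta,v_s-\tilde u\rangle=s^2\int_\Sigma[\tilde u]\Big(\psi\eta+\tfrac12(\partial_n\eta+\kappa\eta)\Big)dS+\mathcal O(s^4\|\eta\|_{C^3}). \tag{3.9}$$

For small $s>0$ we have $\|v_s-\tilde u\|_{L^1}\ge cs$. The choice $\eta=\chi(\varrho)\varrho$ in (3.9) gives $\|v_s-\tilde u\|_*\ge cs^2$.

We shall take $\mathcal H=\ell^2$ and $Ku=(\langle\eta_i,u\rangle)_{i\ge0}$. We start with $\eta_0=p_0$, whose restriction $\kappa$ to the compact hypersurface $\Sigma$ is not identically zero. The functions $\eta_i\in C^\infty(\overline\Omega)$ are constructed inductively, together with $u_m$ and $\delta_m$. We require that their restrictions to $\Sigma$ be linearly independent and that, for $i\ge1$,

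$$\|\eta_i\|_{C^i}\le2^{-i},\qquad|\langle\eta_i,u_l-\tilde u\rangle|\le2^{-i}\delta_l/8\quad\text{whenever }2l\le i. \tag{3.10}$$

Suppose that $\eta_0,\dots,\eta_{2m-2}$ and $u_l,\delta_l$ for $l<m$ have been chosen. Let $W$ be the span of the restrictions of these $\eta_i$ to $\Sigma$. By linear independence, the functions $\psi$ for which the integral in (3.9) vanishes for all these $\eta_i$ form a nonempty affine space of finite codimension. Since $\Delta_\Sigma$ has a finite-dimensional kernel, we can choose $\psi$ in this space with $\Delta_\Sigma\psi\notin W$.

Set $\eta_{2m-1}=p_s-p_0$. By (3.8) and (3.9), there is $C_m\ge1$, independent of small $s$, such that

$$\sum_{i\le2m-1}|\langle\eta_i,v_s-\tilde u\rangle|\le C_ms^4.$$

Put $u_m=v_s$ and $\delta_m=8C_ms^4$. We fix $s>0$ so small that $\delta_m\le1/m$, that (3.7) holds, that $\eta_{2m-1}$ satisfies (3.10), and that $\eta_{2m-1}|_\Sigma\notin W$. The last two requirements can be met because of (3.8).

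Next choose a smooth function within $C^1$-distance $1/m$ of the $m$th element of a fixed dense sequence in $C^1(\overline\Omega)$, with restriction to $\Sigma$ independent of the previous ones. Let $\eta_{2m}$ be a positive multiple of it, small enough for (3.10). This completes the induction.

The first bound in (3.10) gives $\mathcal R(K^*)\subset C^\infty(\overline\Omega)$, and the functions $\eta_{2m}$ ensure (K). If $e_i$ are the unit vectors of $\ell^2$, then (S) holds with $\tilde w=e_0$. By construction, $\|Ku_m-f\|_{\mathcal H}\le\delta_m/4$. Since $K^*(e_0+e_{2m-1})\in\partial J(u_m)$, the function $u_m$ satisfies the optimality condition of (1.1) for

$$\lambda=2/\delta_m,\qquad g_m=Ku_m+(e_0+e_{2m-1})/\lambda.$$

Finally, $\|g_m-f\|_{\mathcal H}\le(\frac14+\frac1{\sqrt2})\delta_m<\delta_m$. □

## 4. Convergence rates without a source condition

### 4.1. Analytic edges

Condition (S) forces the curvature of $\Sigma$ to be the trace of an element of $\mathcal R(K^*)$, which is restrictive for severely ill-posed problems. For analytic edges we construct instead an analytic subgradient that controls $\mathcal E$, and approximate it. Following the method of approximate source conditions (cf [11]), we set

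$$\sigma_\eta(R)=\inf\{\|\eta-K^*w\|_{L^\infty(\Omega)}\mid\|w\|_{\mathcal H}\le R,\ K^*w\in L^\infty(\Omega)\}.$$

**Theorem 4** (analytic edges)**.** *Let $\tilde u$ be a cartoon with real-analytic $\Sigma$, and let (K) hold. There is a real-analytic function $\eta$ on $\mathbb R^N$, independent of $K$, such that every minimizer $u$ of (1.1) with $\lambda\sim\delta^{-1}$, or of (1.2), satisfies*

$$\|u-\tilde u\|_{L^1}+\sqrt{\mathcal E(u)}\le C\big(\sigma_\eta(R)+R\sqrt\delta\big)\qquad\forall\,R\ge1. \tag{4.1}$$

**Proof.** We use Cartan's theorems A and B for a closed analytic submanifold of $\mathbb R^N$ (cf [4]). They imply that every analytic function on $\Sigma$ extends analytically to $\mathbb R^N$, and that the ideal of $\Sigma$ at each point is generated by analytic functions on $\mathbb R^N$ that vanish on $\Sigma$.

Let $h$ be an analytic extension of $\kappa$. By compactness, there are finitely many analytic functions $\phi_i$ vanishing on $\Sigma$ such that they have no common zero in $\overline\Omega\setminus\Sigma$ and their gradients have no common zero on $\Sigma$. Since $\operatorname{div}\xi=\kappa$ on $\Sigma$, a partition of unity gives

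$$\operatorname{div}\xi=h+\sum_i\phi_iQ_i\quad\text{on }\overline\Omega$$

with smooth $Q_i$. By the Weierstrass theorem and lemma 1, there are polynomials $\tilde Q_i$, arbitrarily close to $Q_i$ in $C(\overline\Omega)$, such that $r=\sum_i\phi_i(Q_i-\tilde Q_i)$ has integral zero on each cell. As $|\phi_i|\le Cd$, lemma 2(a) lets us arrange that $|\langle r,u\rangle|\le\frac12\mathcal E(u)$ for all $u$.

Set $\eta=h+\sum_i\phi_i\tilde Q_i$, which equals $\operatorname{div}\xi-r$ on $\Omega$. Then $\langle\eta,\tilde u\rangle=J(\tilde u)$ and $J(u)-\langle\eta,u\rangle\ge\frac12\mathcal E(u)$. Hence

$$\tfrac12\mathcal E(u)\le J(u)-J(\tilde u)+R\|Ku-f\|_{\mathcal H}+\sigma_\eta(R)\|u-\tilde u\|_{L^1}.$$

For (1.2), the first three terms on the right sum to at most $2R\delta$. For (1.1), with $t=\|Ku-g\|_{\mathcal H}$, they sum to at most

$$\frac\lambda2(\delta^2-t^2)+R(t+\delta)\le\frac{\lambda\delta^2}2+\frac{R^2}{2\lambda}+R\delta\le CR^2\delta.$$

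In both cases, comparison with $\tilde u$ gives $J(u)\le C$ and $\|Ku-f\|^2_{\mathcal H}\le C\delta$. Together with (2.2), this yields

$$\|u-\tilde u\|_{L^1}^2+\mathcal E(u)\le C\big(R^2\delta+\sigma_\eta(R)\|u-\tilde u\|_{L^1}\big).$$

Young's inequality now gives (4.1). □

### 4.2. A converse result

For infinitely smoothing operators, smooth edges are necessary for a Hölder rate. The hypothesis of the next theorem holds in particular if (1.1) with $\lambda=\delta^{-1}$ has a worst-case $L^1$ error of order $\delta^\theta$.

**Theorem 5** (converse)**.** *Let $N\le7$ and $\mathcal R(K^*)\subset C^\infty(\overline\Omega)$, and let $\tilde u\in BV(\Omega)$ take finitely many values. Suppose that for $g=f$ there are minimizers $u^\lambda$ of (1.1) with $\|u^\lambda-\tilde u\|_{L^1}\le C\lambda^{-\theta}$ for all $\lambda\ge1$, where $\theta>0$. Then every set $\{\tilde u>t\}$ has, up to a null set, a $C^\infty$ boundary in $\Omega$.*

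**Proof.** For $\lambda=2^j$ write $u_j=u^\lambda$ and $p_j=\lambda K^*(f-Ku_j)\in\partial J(u_j)$. We have $\lambda\|Ku_j-f\|^2_{\mathcal H}\le2J(\tilde u)$, so the closed graph theorem gives $\|p_j\|_{C^k}\le C_k2^{j/2}$ for every $k$. On the other hand, $|\langle p_j,v\rangle|\le J(v)$ shows that $p_j$ is bounded in $H^{-1}(\Omega)$. Fix $\Omega'\Subset\Omega$. Interpolation between $H^{-1}$ and Sobolev spaces of high order yields

$$\|p_j\|_{C^k(\Omega')}\le C_{k,\epsilon}2^{\epsilon j}\qquad\text{for all }k\text{ and }\epsilon>0. \tag{4.2}$$

Let $E=\{\tilde u>t\}$ and $E_j=\{u_j>t\}$, and let $P$ denote the perimeter. By the coarea formula we can change $t$, without changing $E$, so that $t$ is not a value of $\tilde u$ and each $E_j$ minimizes $P(F;\Omega)-\int_Fp_j\,dx$. Then $|E_j\Delta E|\le C2^{-\theta j}$. For any set $F$ of finite perimeter and almost every radius $\rho$ of a ball $B_\rho\subset\Omega'$ with given centre, replacing $E_j$ by $F$ inside $B_\rho$ gives

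$$P(E_j;B_\rho)\le P(F;B_\rho)+\operatorname{area}\big((E_j\Delta F)\cap\partial B_\rho\big)+C2^{\epsilon j}|(E_j\Delta F)\cap B_\rho|. \tag{4.3}$$

We claim that, uniformly in $j$,

$$P(E_j;B_r)\le P(F;B_r)+Cr^{N-1/2}\quad\text{if }E_j\Delta F\Subset B_r,\ B_{2r}\subset\Omega',\ r\le1. \tag{4.4}$$

Take $\epsilon=\theta/(4N+4)$, and let $i\ge0$ be the least integer with $2^{-\theta i/2}\le r^{N+1}$. Then $2^{\epsilon i}\le Cr^{-1/2}$, so (4.3) gives the claim for $j\le i$. For $j>i$, apply (4.3) to compare $E_l$ with $E_{l-1}$ for $i<l\le j$, and then $E_i$ with $F$. Adding these inequalities and averaging over $\rho\in(r,2r)$, we obtain

$$P(E_j;B_r)-P(F;B_r)\le C\sum_{l\ge i}(r^{-1}+2^{\epsilon l})2^{-\theta l}+C2^{\epsilon i}r^N\le Cr^{N-1/2}.$$

We now use Tamanini's regularity theory [17]. For $N\le7$, if sets satisfying (4.4) uniformly converge in $L^1$ to $E$, then $\partial E\cap\Omega'$ is a $C^{1,1/4}$ hypersurface. Near each of its points, the boundaries $\partial E_j$ are, for large $j$, graphs of functions $\psi_j$ over a fixed ball, with a uniform $C^{1,1/4}$ bound.

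The function $\psi_j$ solves the prescribed mean curvature equation with right-hand side $p_j(\cdot,\psi_j)$. On a smaller ball, Schauder estimates bound $\|\psi_j\|_{C^k}$ by a polynomial in $\|p_j\|_{C^k(\Omega')}$. By (4.2), $\|\psi_j\|_{C^k}\le C_{k,\epsilon}2^{\epsilon j}$ for all $k$ and $\epsilon>0$. Since $\|\psi_{j+1}-\psi_j\|_{L^1}\le C2^{-\theta j}$, the Gagliardo–Nirenberg inequality shows that $\sum_j\|\psi_{j+1}-\psi_j\|_{C^k}$ converges for every $k$. The limit, whose graph is $\partial E$, is therefore smooth. □

## 5. Application to limited-angle tomography and deconvolution

We extend functions on $\Omega$ by zero and consider three severely ill-posed problems.

(i) *Limited-angle tomography.* Here $Ku(\vartheta,s)=\int_{x\cdot\vartheta=s}u\,dS$ and $\mathcal H=L^2(\Theta\times\mathbb R)$, where $\Theta$ is any nonempty open subset of the unit sphere. The operator is bounded on $BV(\Omega)$, since $Ku$ has bounded support and $|Ku|\le|Du|(\mathbb R^N)$.

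(ii) *Deconvolution with at most exponential decay.* Here $Ku=k*u$ and $\mathcal H=L^2(\mathbb R^N)$, where $k\in L^2(\mathbb R^N)$ and $|\hat k(\tau)|\ge ce^{-a|\tau|}$ for some $a,c>0$. An example is the Poisson kernel.

(iii) *Gaussian deblurring.* Here $Ku=k*u$ with $k(x)=e^{-|x|^2}$, and $\mathcal H=L^2(\mathbb R^N)$.

**Theorem 6.** *Let $\tilde u$ be any cartoon with real-analytic $\Sigma$, and let $u$ minimize (1.1) with $\lambda\sim\delta^{-1}$, or (1.2). In cases (i) and (ii) there is $\theta>0$, depending on $\Omega$, $K$ and $\tilde u$, such that*

$$\|u-\tilde u\|_{L^1}+\sqrt{\mathcal E(u)}=\mathcal O(\delta^\theta).$$

*In case (iii) the same quantity is $\mathcal O(\delta^{\,c/\log\log(1/\delta)})$ for some $c>0$.*

**Proof.** We use two classical facts. First, a function analytic near a closed cube is approximated on it, with uniform error $Ce^{-cm}$, by polynomials of degree at most $m$; one truncates its Chebyshev expansion. Second, for a fixed cube $Q$, the moduli of the coefficients of a polynomial $q$ of degree at most $m$ sum to at most $C^{m+1}\|q\|_{L^2(Q)}$; one expands $q$ in Legendre polynomials. Let $\eta$ be the function from theorem 4.

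(i) We use the moments of the projections (cf [14]). Choose a cube $Q\subset\{t\vartheta\mid0<t<1,\ \vartheta\in\Theta\}$. A homogeneous polynomial satisfies $\|q\|_{L^2(Q)}\le\|q\|_{L^2(\Theta)}$. By the second fact and the Riesz theorem, for $|\alpha|=l$ there is $a_\alpha\in L^2(\Theta)$ of norm at most $C^{l+1}$ such that, for $|\beta|=l$, the integral $\int_\Theta a_\alpha\vartheta^\beta\,d\vartheta$ is one if $\beta=\alpha$ and zero otherwise.

Let $w(\vartheta,s)=a_\alpha(\vartheta)s^l$ for $|s|\le\sup_\Omega|x|$, and $w=0$ elsewhere. Then

$$K^*w=\int_\Theta a_\alpha(\vartheta)(x\cdot\vartheta)^l\,d\vartheta=\frac{l!}{\alpha!}\,x^\alpha.$$

Thus $\mathcal R(K^*)$ contains all polynomials, and (K) holds. Approximating $\eta$ on a cube containing $\Omega$, we obtain

$$\sigma_\eta(C^{m+1})\le Ce^{-cm}. \tag{5.1}$$

Choosing $m$ as a small multiple of $\log(1/\delta)$ in (4.1) gives the assertion.

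(ii) Let $\gamma(x)=e^{-|x|^2/2}$. Division by $\hat k$ in Fourier space shows that the real and imaginary parts of $\gamma e^{\mathrm i\tau\cdot x}$ have the form $K^*w$ with $\|w\|_{\mathcal H}\le Ce^{a|\tau|}$.

Choose $b>0$ with $|bx_i|\le1$ on $\Omega$, and use the analytic coordinates $y_i=\sin(bx_i)$. The monomial $y^\alpha$ is a combination of exponentials with $|\tau|\le b|\alpha|$, and the moduli of their coefficients sum to at most one. Hence $\gamma y^\alpha=K^*w$ with $\|w\|_{\mathcal H}\le C^{|\alpha|+1}$. This gives (K). Approximating $\eta/\gamma$ by polynomials in $y$ gives (5.1) again.

(iii) We have $\gamma x^\alpha=K^*w$ with $|\hat w(\tau)|=C|\mathrm{He}_\alpha(\tau)|e^{-|\tau|^2/4}$, where $\mathrm{He}_\alpha$ is the Hermite polynomial for the weight $e^{-|\tau|^2/2}$. Thus $\|w\|_{\mathcal H}=C\sqrt{\alpha!}$. It follows that (K) holds and that $\sigma_\eta(C^{m+1}\sqrt{m!})\le Ce^{-cm}$. Let $m$ be the integer part of $\frac14\log(1/\delta)/\log\log(1/\delta)$. Then $C^{m+1}\sqrt{m!}\le\delta^{-1/4}$ for small $\delta$, and (4.1) gives the assertion. □

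In case (i), an edge whose normal lies outside the closure of $\Theta\cup(-\Theta)$ leaves no singularity in the data (cf [15]). Theorem 6 shows that, for a cartoon with analytic edges, total variation regularization nevertheless recovers these edges at a Hölder rate, in both position and direction as measured by $\mathcal E$. If $\Sigma$ is a sphere, the functions $h$ and $\phi_i$ in the proof of theorem 4 can be taken to be polynomials. Then $\eta\in\mathcal R(K^*)$, and the rate is $\mathcal O(\sqrt\delta)$ for every angular range.

Burger and Osher pointed out that, in denoising, the source condition distinguishes the disc from the square. For the Poisson kernel and $\lambda=\delta^{-1}$, theorems 5 and 6 show that the rates themselves make this distinction: the disc is recovered at a Hölder rate, and the square is not. More generally, for this kernel, $N\le7$ and the indicator function of a set compactly contained in $\Omega$, an analytic boundary is sufficient for a Hölder rate and a $C^\infty$ boundary is necessary. We have not determined the exact class between these two.

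## References

[1] Ambrosio L, Fusco N and Pallara D 2000 *Functions of Bounded Variation and Free Discontinuity Problems* (Oxford: Oxford University Press)

[2] Boas H P and Straube E J 1988 Integral inequalities of Hardy and Poincaré type *Proc. Am. Math. Soc.* **103** 172–6

[3] Burger M and Osher S 2004 Convergence rates of convex variational regularization *Inverse Problems* **20** 1411–21

[4] Cartan H 1957 Variétés analytiques réelles et variétés analytiques complexes *Bull. Soc. Math. France* **85** 77–99

[5] Chambolle A, Duval V, Peyré G and Poon C 2017 Geometric properties of solutions to the total variation denoising problem *Inverse Problems* **33** 015002

[6] Cristinelli G, Iglesias J A and Walter D 2025 Linear convergence of a one-cut conditional gradient method for total variation regularization, arXiv:2504.16899

[7] De Castro Y, Duval V and Petit R 2024 Exact recovery of the support of piecewise constant images via total variation regularization, arXiv:2307.03709

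[8] Fischer J and Hensel S 2020 Weak–strong uniqueness for the Navier–Stokes equation for two fluids with surface tension *Arch. Ration. Mech. Anal.* **236** 967–1087

[9] Flemming J and Gerth D 2018 Injectivity and weak\*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization *J. Inverse Ill-Posed Probl.* **26** 85–94

[10] Grasmair M, Haltmeier M and Scherzer O 2011 Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization *Commun. Pure Appl. Math.* **64** 161–82

[11] Hofmann B 2006 Approximate source conditions in Tikhonov–Phillips regularization and consequences for inverse problems with multiplication operators *Math. Methods Appl. Sci.* **29** 351–71

[12] Holler M and Wirth B 2022 Exact reconstruction and reconstruction from noisy data with anisotropic total variation, arXiv:2207.04757

[13] Iglesias J A, Mercier G and Scherzer O 2018 A note on convergence of solutions of total variation regularized linear inverse problems *Inverse Problems* **34** 055011

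[14] Natterer F 1986 *The Mathematics of Computerized Tomography* (Stuttgart: Teubner)

[15] Quinto E T 1993 Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$ *SIAM J. Math. Anal.* **24** 1215–25

[16] Rudin L I, Osher S and Fatemi E 1992 Nonlinear total variation based noise removal algorithms *Physica* D **60** 259–68

[17] Tamanini I 1984 *Regularity Results for Almost Minimal Oriented Hypersurfaces in $\mathbb R^n$* (Lecce: Quaderni del Dipartimento di Matematica dell'Università di Lecce)
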